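# Flux and speed dispersion of Follow-the-Leader traffic with driver-assist vehicles, without molecular chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we analyse, without assuming molecular chaos, the microscopic dynamics behind the kinetic traffic model of Piccoli, Tosin and Zanella. We study an infinite Follow-the-Leader platoon in continuous time, with speed law $s/(a+s)$ and multiplicative noise on the headways $s$. A random fraction $p$ of the vehicles steers towards a fixed desired headway $s_d$. Noise and control are scaled as in the kinetic model, and we let $a/s_d\to\infty$. We prove that the equilibrium flux is the kinetic one multiplied by $1-(s_d/a)^{p/(2\gamma-1)}+o(1)$, uniformly in $p$, where $\gamma$ is Euler's constant. At low penetration rates the flux therefore depends on $p$ at leading order, whereas the kinetic flux does not. We also prove that, for fixed $p\in(0,1)$, the speed variance has the order predicted by kinetic theory if and only if $p>5/16$. Below this rate it is larger by an explicit power of $a/s_d$.

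## 1 Introduction

Vehicles that regulate their own headway will share the road with human drivers for many years, at first as a small minority. Field experiments show that a few of them can smooth a whole stream [23]. It is then natural to ask how the throughput and the speed dispersion depend on their share $p$, the *penetration rate*.

Kinetic theory has been one of the main tools for this question, see e.g. [6, 9, 22, 24, 25]. Piccoli, Tosin and Zanella [22] start from a Follow-the-Leader (FTL) model [13] in which a vehicle with headway $s$ has speed $v=s/(a+s)$. They add a noise proportional to $s$ and a control towards a desired headway $s_d=s_d(\rho)$, where $\rho$ is the traffic density. For large $a$, their Boltzmann-type equation leads to an inverse Gamma equilibrium with mean $s_d$, variance $s_d^2/(1+2p)$ and tail exponent $3+2p$. The resulting flux and speed variance satisfy
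$$
q_{\rm kin}=\frac{\rho s_d}{a}\Bigl(1+O\Bigl(\frac{s_d}{a}\Bigr)\Bigr),\qquad \operatorname{Var}_{\rm kin}(v)\sim\frac{1}{1+2p}\Bigl(\frac{s_d}{a}\Bigr)^2, \tag{1.1}
$$
the first estimate being uniform in $p$. The conclusion of [22] is that the controls gradually reduce the dispersion and leave the flux virtually unchanged.

This conclusion rests on molecular chaos: at each interaction the leader is drawn afresh from the population. In an FTL platoon a vehicle keeps the same leader for ever. Correlations between consecutive vehicles are known empirically, and in gas-kinetic models they have been expected to give only quantitative corrections [16]. There are also stochastic FTL systems whose equilibrium headways are exactly independent [1]. To our knowledge, the equilibrium of the platoon underlying [22] has not been studied.

We study it here, in continuous time, at frozen density and with the control aimed at the desired headway only. Our main result, Theorem 5.1, is that its flux satisfies
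$$
\frac{q}{q_{\rm kin}}=1-\Bigl(\frac{s_d}{a}\Bigr)^{\frac{p}{2\gamma-1}}+o(1)\qquad\text{as }\frac a{s_d}\to\infty,\ \text{uniformly in }p\in(0,1], \tag{1.2}
$$
where $\gamma=0.5772\ldots$ is Euler's constant. Thus the kinetic flux is asymptotically correct precisely when $p\log(a/s_d)\to\infty$. At lower penetration rates, the driver-assist vehicles determine the throughput. Our second result, Theorem 4.3, is that for fixed $p\in(0,1)$ the speed variance has a transition at $p=5/16$. Above this rate it has the order given in (1.1). Below it, it has order $(s_d/a)^\kappa$, where $\kappa\in(1,2)$ solves an explicit equation. For $p=5\%$ and $p=10\%$ one finds $\kappa\approx1.26$ and $\kappa\approx1.46$.

The starting point is that for $a=\infty$ the platoon becomes the directed polymer of O'Connell and Yor [21], with damping and sources. A link between multiplicative exchange models and polymers was noticed in the theory of wealth distribution [4]. The partition functions that occur here were studied by FitzGerald and Warren [12], and exponential growth rates of polymer moments were computed in [3, 17]. Our moment estimates combine a form of the exponential identity for stationary models used in [11, 20] with the shift invariance of Brown and Resnick [5] and an averaging device of Dieker and Yakir [8]. Our Pareto law for the limit model follows the scheme of Kesten [19] and Goldie [14], with a Liouville-type step in the spirit of [15]. Related two-sided tail bounds for lattice polymers, with an exponent that is not explicit in general, are proved in [18].

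For finite $a$ the platoon is nonlinear and these exact identities are lost. Moreover, the effect (1.2) is caused by the nonlinearity: the noise concentrates the free space in rare large gaps, where the speed saturates. We handle this with a balance inequality, which bounds the frequency of saturated gaps, and with the fractional moment method for polymers, see [7].

The remaining sections proceed as follows. Section 2 introduces the platoon, its equilibrium and the balance inequality. Section 3 computes how moments propagate from one vehicle to the next. Section 4 deals with the local traffic features and the critical penetration rate. Section 5, which does not depend on Section 4, proves (1.2). Section 6 collects some conclusions.

## 2 Follow-the-Leader platoons with driver-assist vehicles

### 2.1 The microscopic model

Let
$$
U(s):=\frac{as}{a+s},\qquad D(s):=s-U(s)=\frac{s^2}{a+s},
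$$
so that $U(s)=av$. We consider the control of [22] with $\mu=1$, i.e. aimed at the desired headway only. In [22] all $\mu>0$ give the same equilibrium. Under the scaling adopted there, in which $a^2$ and the cost of the control equal $1/\epsilon$, the binary interaction with a leader of headway $s_*$ reads
$$
s'=s+\frac{\epsilon}{1+\epsilon\Theta}\bigl[U(s_*)-U(s)+\Theta(s_d-s)\bigr]+s\eta .
$$
Here $\eta$ is centred with variance $\epsilon$, and $\Theta=1$ for a driver-assist vehicle while $\Theta=0$ otherwise. Up to the factor $1+\epsilon\Theta$, this is an Euler–Maruyama step for the Itô system
$$
ds_j=\bigl[U(s_{j+1})-U(s_j)+\Theta_j(s_d-s_j)\bigr]dt+s_j\,dW_j,\qquad j=0,1,2,\dots \tag{2.1}
$$
which is the object of this paper. Vehicle $j+1$ is the leader of vehicle $j$. The first two terms of the drift are the FTL kinematics $\dot s_j=v_{j+1}-v_j$, with time rescaled by $a$. The $W_j$ are two-sided Brownian motions and the types $\Theta_j$ are $\operatorname{Bernoulli}(p)$ with $p\in(0,1]$, all independent.

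As in the relaxation step of [22], $\rho$ is a parameter that enters only through $s_d$, and the flux is $\rho$ times the equilibrium mean speed. Rescaling the headways shows that the speeds depend on $a$ and $s_d$ only through $a/s_d$. **From now on we set $s_d=1$.**

We write $\lambda_j:=1+\Theta_j$. The $\sigma$-field $\mathcal F_t$ is generated by the types and the Brownian increments before time $t$. Stationary processes written without a time argument inside an expectation are evaluated at $t=0$.

Given $\lambda\ge0$ and a Brownian motion $W$, put
$$
\mathcal E(\tau,t):=e^{W(t)-W(\tau)-(\lambda+\frac12)(t-\tau)},\qquad Kh(t):=\int_{-\infty}^t\mathcal E(\tau,t)h(\tau)\,d\tau .
$$
Then $\mathbb E\,\mathcal E(\tau,t)=e^{-\lambda(t-\tau)}$ for $\tau\le t$, and the equation $dx=(I-\lambda x)\,dt+x\,dW$ is equivalent to
$$
x(t)=\mathcal E(t_0,t)x(t_0)+\int_{t_0}^t\mathcal E(\tau,t)I(\tau)\,d\tau . \tag{2.2}
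$$
Unless otherwise stated, $\mathcal E_j$ and $K_j$ are built from $\lambda_j$ and $W_j$.

We shall use two known facts. In them, $B$ is a two-sided Brownian motion independent of $W$, and $\Gamma_m$ is a Gamma variable with shape $m$ and rate $1$.

* **Dufresne's identity** [10]. For $\sigma,m>0$, the integral $\int_0^\infty e^{\sigma B(t)-mt}dt$ has the law of $2/(\sigma^2\Gamma_{2m/\sigma^2})$. In particular, $K1(t)$ has the law of $2/\Gamma_{2\lambda+1}$.
* **Burke property** [21]. Let $h(t)=e^{B(t)+bt}$ with $m:=\lambda+\frac12+b>0$. Then $(Kh(t)/Kh(0))_{t\le0}$ has the law of $(h(t))_{t\le0}$ and is independent of $Kh(0)$, which has the law of $1/\Gamma_m$.

### 2.2 The equilibrium

Let $s^{N,T}$ solve (2.1) for $j<N$ and $t\ge-T$, with zero initial data and $s_N\equiv0$. This solution is well defined and non-negative: the coefficients are Lipschitz on $\mathbb R_+$, and at $s_j=0$ the noise vanishes and the drift is non-negative.

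**Lemma 2.1.** *The increasing limits $s^N:=\lim_{T\to\infty}s^{N,T}$ and $s:=\lim_{N\to\infty}s^N$ are finite and stationary in time. They solve (2.1) for $j<N$ and for all $j$, respectively. If $s'$ is any non-negative adapted solution on $[0,\infty)$ with the same types and noise, then for every $j$*
$$
\frac1T\int_0^T\mathbb E\,|U(s_j(t))-U(s_j'(t))|\,dt\to0\qquad(T\to\infty).
$$

*Proof.* For two solutions put $\Delta_j:=s_j-s_j'$ and $w_j:=U(s_j)-U(s_j')=c_j\Delta_j$. Then
$$
d\Delta_j=\bigl[w_{j+1}-(c_j+\Theta_j)\Delta_j\bigr]dt+\Delta_j\,dW_j,\qquad c_j=\frac{a^2}{(a+s_j)(a+s_j')}\in(0,1]. \tag{2.3}
$$
This equation is linear in $\Delta_j$. By downward induction on $j$, ordered data give ordered solutions of the finite system. Hence $s^{N,T}$ increases with $N$ and $T$.

The drift in (2.1) is at most $a+1-\Theta_js_j$. Therefore
$$
s_j^{N,T}\le(a+1)K1,\qquad\text{with }K\text{ built from }W_j\text{ and }\lambda=\Theta_j. \tag{2.4}
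$$
We may thus pass to the limit in (2.2) by dominated convergence. The limits commute with time shifts, so they are stationary.

For the last claim, note that $\Delta_j$ is a geometric Brownian motion times a $C^1$ function. No local time therefore appears in the equation for $|\Delta_j|$, whose drift is at most $|w_{j+1}|-\lambda_j|w_j|$. Include the initial data in $\mathcal F_0$. By localisation,
$$
\lambda_j\,\mathbb E\Bigl[\int_0^T|w_j|\,dt\Bigm|\mathcal F_0\Bigr]\le|\Delta_j(0)|+\mathbb E\Bigl[\int_0^T|w_{j+1}|\,dt\Bigm|\mathcal F_0\Bigr].
$$
Hence $d_j:=\limsup_TT^{-1}\mathbb E[\int_0^T|w_j|\,dt\mid\mathcal F_0]$ satisfies $d_j\le d_{j+1}/\lambda_j$ and $d_j\le a$. Since $\lambda_j=2$ infinitely often, $d_j=0$. Bounded convergence concludes the proof. ∎

We call $s$ the *equilibrium*, and set
$$
u_j:=U(s_j)=av_j,\qquad u_j^N:=U(s_j^N),\qquad\bar u:=\mathbb Eu_0 .
$$
Each $s_j$ is the same function of $(\Theta_i,W_i)_{i\ge j}$. By the ergodic theorem, the law of $s_0(0)$ is almost surely the empirical headway distribution along the platoon. This is the object that the kinetic equilibrium is meant to describe.

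The next lemma says that large gaps are paid for by a loss of mean speed.

**Lemma 2.2 (Balance inequality).** *We have*
$$
\mathbb E\bigl[\Theta_0D(s_0)\bigr]+2a\,\mathbb E\bigl[(1-\Theta_0)e^{-4a/s_0}\bigr]\le p(1-\bar u). \tag{2.5}
$$
*In particular $\bar u\le1$. Moreover, $\mathbb Eu_0^N\le1-(1-p/2)^N$.*

*Proof.* On $\{\Theta_0=1\}$ the headway $s_0$ is square integrable, by (2.4) and Dufresne's identity. Its drift therefore has mean zero on this event. Since $u_1$ is independent of $\Theta_0$,
$$
\mathbb E\bigl[\Theta_0(2u_0+D(s_0))\bigr]=p(\mathbb Eu_1+1).
$$

On $\{\Theta_0=0\}$ we apply Itô's formula to $\phi(s_0)$, where $\phi(0)=0$, $\phi'=1-\chi$ and $\chi(s):=e^{-4a/s}$. The diffusion coefficient $s(1-\chi)$ is at most $4a$. The drift is bounded, and equals
$$
(1-\chi)(u_1-u_0)-2a\chi\le u_1-u_0-a\chi .
$$
Thus $\phi(s_0(1))-\phi(s_0(0))$ is an integrable difference of two identically distributed variables. Its mean is zero, as one sees by truncating $\phi$ and using dominated convergence. Hence
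$$
\mathbb E\bigl[(1-\Theta_0)(u_0+a\chi(s_0))\bigr]\le(1-p)\mathbb Eu_1 .
$$

Adding twice this inequality to the previous identity gives (2.5). The same computation for $s^N$ gives $2\mathbb Eu_0^N\le(2-p)\mathbb Eu_0^{N-1}+p$, which proves the last claim. ∎

### 2.3 The quasi-invariant limit

For $a=\infty$ we have $U(s)=s$, and (2.1) becomes linear. Its truncated and full stationary solutions are
$$
z_j^N:=\sum_{n=j}^{N-1}\Theta_nK_j\cdots K_n1,\qquad z_j:=\lim_{N\to\infty}z_j^N=K_j(z_{j+1}+\Theta_j).
$$
Since $\mathbb E[1/\lambda_j]=1-p/2$ and $\mathbb E[\Theta_j/\lambda_j]=p/2$, we have $\mathbb Ez_0^N=1-(1-p/2)^N$ and $\mathbb Ez_0=1$.

**Lemma 2.3.** *For every $a>0$ and $N\geq1$,*
$$
\mathbb E(z_0-u_0)_+\le\frac2p\,\mathbb ED(z_0),\qquad\mathbb E(z_0^N-u_0)_+\le N\,\mathbb ED(z_0^N).
$$

*Proof.* From $U(s_j)\le s_j$ and (2.2) we get $s_j\ge K_j(u_{j+1}+\Theta_j)$. As $U$ is increasing and $1$-Lipschitz,
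$$
(z_j-u_j)_+\le D(z_j)+(z_j-s_j)_+\le D(z_j)+K_j(z_{j+1}-u_{j+1})_+ .
$$
The operator $K_j$ is independent of its argument, so
$$
\mathbb E(z_j-u_j)_+\le\mathbb ED(z_j)+(1-p/2)\,\mathbb E(z_{j+1}-u_{j+1})_+ .
$$
The left-hand side is finite and does not depend on $j$, which gives the first bound. The same recursion holds for $z_j^N$, $j<N$. The second bound follows because $z_N^N=0$ and $z_j^N$ has the law of $z_0^{N-j}\le z_0^N$. ∎

## 3 Propagation of the moments along the platoon

In this section the parameters $\lambda,\lambda_j\in(0,2]$ are deterministic. For $0<k<2\lambda+1$ define
$$
G_\lambda(k):=\frac{\Gamma\bigl(\lambda+\frac{1-k}2\bigr)}{\Gamma\bigl(\lambda+\frac{1+k}2\bigr)},\qquad\omega(t):=e^{B(t)-k|t|/2},
$$
where $B$ is independent of everything else. The function $\log G_\lambda$ is strictly convex, because the trigamma function is decreasing. Also $G_\lambda(0^+)=1$ and $G_\lambda(1)=1/\lambda$.

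For a finite positive measure $\xi$ on $\mathbb R$ we write $\langle\xi,h\rangle:=\int h\,d\xi$ and $\|\xi\|:=\langle\xi,1\rangle$. Elements of $L^1_+(\mathbb R)$ are regarded as measures. The adjoint of $K$ maps $\xi$ to the function
$$
K^*\xi(\tau)=\int_{(\tau,\infty)}\mathcal E(\tau,t)\,\xi(dt).
$$
Up to a reflection of time, $K^*$ has the law of $K$. We put $T_th:=h(\cdot+t)$. Functionals are always measurable and non-negative, and $F$ is *$k$-homogeneous* if $F(rh)=r^kF(h)$ for $r>0$.

**Lemma 3.1.** *Let $0<k<2\lambda+1$, and let $F$ and $\Phi$ be $k$-homogeneous, with $\Phi$ translation invariant. Put $[\Phi]:=\mathbb E[\Phi(\omega)/\|\omega\|]$. Then:*

1. *$\mathbb EF(T_t\omega)=\mathbb EF(\omega)$ for every $t$;*
2. *$\mathbb EF(K\omega)=G_\lambda(k)\,\mathbb EF(\omega)$;*
3. *$\mathbb E[\Phi(K^*\omega)/\|\omega\|]=G_\lambda(k)\,[\Phi]$;*
4. *$[\,\|\cdot\|^k]<\infty$.*

*Proof.* (1) By symmetry we may take $t>0$. We have $F(T_t\omega)=\omega(t)^kF(T_t\omega/\omega(t))$, and $\omega(t)^k$ is the Cameron–Martin density that adds the drift $k$ on $[0,t]$. Under this density $\log\omega$ has drift $k/2$ before time $t$ and $-k/2$ afterwards. Hence $T_t\omega/\omega(t)$ has the original law of $\omega$.

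(2) Suppose first that $F$ depends only on the restriction of its argument to $(-\infty,0]$. The Burke property with $b=k/2$ gives
$$
\mathbb EF(K\omega)=\mathbb E\bigl[\Gamma_{\lambda+(1+k)/2}^{-k}\bigr]\,\mathbb EF(\omega)=G_\lambda(k)\,\mathbb EF(\omega).
$$
Since $K$ commutes in law with translations, (1) extends this to functionals that depend on any half-line $(-\infty,t]$. Now take $F(h)=h(0)^k\mathbf 1_A(h/h(0))$. Both sides of (2) are finite measures in $A$ and agree on cylinder sets, so they coincide. This gives the general case.

(3) By reflection we may replace $K^*$ with $K$. By (2), $\|K\omega\|<\infty$ almost surely. Put $L(h):=h(0)/\|h\|$, so that $\int L(T_th)\,dt=1$. Applying (1) with the shift $-t$,
$$
\begin{aligned}
\mathbb E[\Phi(K\omega)L(\omega)]&=\int\mathbb E[\Phi(K\omega)L(\omega)L(T_tK\omega)]\,dt\\
&=\int\mathbb E[\Phi(K\omega)L(T_{-t}\omega)L(K\omega)]\,dt=\mathbb E[\Phi(K\omega)L(K\omega)].
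\end{aligned}
$$
By (2), the last term is $G_\lambda(k)[\Phi]$.

(4) The variable $\|\omega\|$ is the sum of two independent copies of $2/\Gamma_k$, so $\mathbb E\|\omega\|^{k-1}<\infty$. ∎

For $k\ge1$ define $\Lambda(\xi):=\mathbb E\langle\xi,\omega\rangle^k$. This functional is translation invariant, and positive for $\xi\ne0$. Since $\mathbb E\omega(t)^k=1$, Minkowski's inequality shows that $\Lambda^{1/k}$ is $1$-Lipschitz on $L^1_+$. Together with Lemma 3.1, we obtain
$$
\Lambda(\delta_0)=1,\qquad\Lambda(\xi)\le\|\xi\|^k,\qquad\mathbb E\Lambda(K^*\xi)=G_\lambda(k)\Lambda(\xi). \tag{3.1}
$$

Let $Y_n:=K_0\cdots K_{n-1}1$. This is the stationary response of $n$ linear vehicles to a constant unit input.

**Lemma 3.2.** *Let $0<k<1+2\min_j\lambda_j$. There is a constant $C_k$, depending only on $k$, such that*
$$
\mathbb EY_n^k\le C_k\prod_{j<n}G_{\lambda_j}(k).
$$
*If $k\ge1$, then also $\mathbb EY_n^k\ge\prod_{j<n}G_{\lambda_j}(k)$.*

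*Proof.* We have $\langle\xi,Y_n\rangle=\|K_{n-1}^*\cdots K_0^*\xi\|$. The lower bound follows from (3.1) with $\xi=\delta_0$. For the upper bound, $n$ applications of Lemma 3.1(3) give
$$
\mathbb E\frac{\langle\omega,Y_n\rangle^k}{\|\omega\|}=[\,\|\cdot\|^k]\prod_{j<n}G_{\lambda_j}(k).
$$
For $t\ge0$ we have $Y_n(t)\ge e^{W_0(t)-W_0(0)-5t/2}\,Y_n(0)$, and the exponential process is independent of $Y_n(0)$. The left-hand side is therefore at least $\mathbb EY_n(0)^k$ times a positive constant depending only on $k$. ∎

A human driver has $\lambda=1$ and preserves the mean, since $G_1(1)=1$. However, with $\psi$ the digamma function,
$$
\gamma_0:=(\log G_1)'(1)=-\tfrac12\bigl(\psi(1)+\psi(2)\bigr)=\gamma-\tfrac12>0. \tag{3.2}
$$
Along a string of human drivers, moments of order $k>1$ thus grow exponentially and those of order $k<1$ decay exponentially.

## 4 Local traffic features

In this section $p\in(0,1)$ is fixed, and constants may depend on it. The average gain of a vehicle is
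$$
\bar G(k):=(1-p)G_1(k)+pG_2(k)=\frac{\Gamma\bigl(\frac{3-k}2\bigr)}{\Gamma\bigl(\frac{3+k}2\bigr)}\Bigl(1-\frac{2pk}{3+k}\Bigr).
$$
This function is convex, with $\bar G(1)=1-p/2$ and $\bar G(3^-)=\infty$. There is therefore a unique $\kappa=\kappa(p)\in(1,3)$ such that
$$
\bar G(\kappa)=1. \tag{4.1}
$$
Since $\bar G(2)=\frac43(1-\frac{4p}5)$, the number $\kappa-2$ has the sign of $p-\frac5{16}$.

### 4.1 Headway distribution in the quasi-invariant limit

**Theorem 4.1.** *For every $p\in(0,1)$ there is $C_*\in(0,\infty)$ such that $\mathbb P(z_0>x)\sim C_*x^{-\kappa}$ as $x\to\infty$.*

*Proof.* We take $k=\kappa$ in the definitions of $\omega$, $\Lambda$ and $[\,\cdot\,]$. Let $K$ be a copy of $K_0$, with its random type. For translation invariant $\Phi$ put
$$
\mathcal P\Phi(\xi):=\mathbb E\Phi(K^*\xi),\qquad\mathfrak m(\Phi):=\mathbb E\Bigl[\frac1{\|\omega\|}\int_0^\infty\Phi(r\omega)\,r^{-\kappa-1}dr\Bigr].
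$$
By (4.1), (3.1) and Lemma 3.1(3), we have $\mathcal P\Lambda=\Lambda$ and $\mathfrak m(\mathcal P\Phi)=\mathfrak m(\Phi)$. Since $\|K^*\xi\|=\langle\xi,K1\rangle$, Jensen's inequality and Dufresne's identity give
$$
\mathbb E\|K^*\xi\|=(1-p/2)\|\xi\|,\qquad\mathbb E\|K^*\xi\|^\beta\le C_\beta\|\xi\|^\beta\quad(1\le\beta<3). \tag{4.2}
$$
Finally, $z_0\le\sum_{n\geq1}Y_n$ and $\mathbb EY_n^\beta\le C_\beta\bar G(\beta)^n$. Hence $\mathbb Ez_0^\beta<\infty$ for $0\le\beta<\kappa$.

*Step 1: a renewal equation.* Define
$$
f(\xi):=\mathbb E(\langle\xi,z_0\rangle-1)_+,\qquad F(r):=f(r\delta_0),\qquad g:=f-\mathcal Pf .
$$
The functional $f$ is convex, non-decreasing and translation invariant. With $\xi':=K_0^*\xi$ we have $\langle\xi,z_0\rangle=\langle\xi',z_1+\Theta_0\rangle$ and $\mathcal Pf(\xi)=\mathbb E(\langle\xi',z_1\rangle-1)_+$. Using $\mathbf 1_{\{x>1\}}\le x^\beta$, Jensen's inequality and (4.2), we get
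$$
0\le g(\xi)\le\mathbb E\bigl[\|\xi'\|\mathbf 1_{\{\langle\xi',z_1+1\rangle>1\}}\bigr]\le C_\beta\|\xi\|^{1+\beta},\qquad0\le\beta<\min\{\kappa,2\}. \tag{4.3}
$$
The exponent $1+\beta$ can be taken on either side of $\kappa$. Hence $R:=\mathfrak m(g)<\infty$, by Lemma 3.1(4).

Since $\mathcal P^nf(\xi)\le(1-p/2)^n\|\xi\|$, we have $f=\sum_{n\ge0}\mathcal P^ng$. Also $R>0$. Otherwise $\mathfrak m(f)=0$, which contradicts $f(\xi)\ge(\|\xi\|-1)_+$.

For $t\ge0$ we have $\mathbb E[z_0(t)\mid\mathcal F_0]\ge e^{-2t}z_0(0)$. Two further applications of Jensen's inequality then give
$$
F(b(\xi))\le f(\xi)\le F(\|\xi\|),\qquad b(\xi):=\int_{[0,\infty)}e^{-2t}\,\xi(dt). \tag{4.4}
$$

*Step 2: a ladder identity.* For $0\ne\xi\in L^1_+$, let $\bar\xi$ be the translate of $\xi/\|\xi\|$ whose smallest median is $0$. Note that $b(\bar\xi)>0$.

We define a Markov chain on such normalised functions. From the state $\zeta$, draw $\xi'=K^*\zeta$ with its law reweighted by $\Lambda(\xi')/\Lambda(\zeta)$. Then move to $\overline{\xi'}$ and record the increment $\log\|\xi'\|$. By Lemma 3.1(3), the probability measure
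$$
\pi(\Phi):=\bigl[\xi\mapsto\Lambda(\xi)\Phi(\bar\xi)\bigr]\big/[\Lambda]
$$
is invariant. Moreover $\pi(1/\Lambda)=[\,\|\cdot\|^\kappa]/[\Lambda]<\infty$.

Let $(\zeta_n,X_n)_{n\in\mathbb Z}$ be the stationary sequence of states and increments, with expectation $\tilde{\mathbb E}$. Define $S_n$ by $S_0=0$ and $S_n-S_{n-1}=X_n$. Write $\tilde\Phi(\zeta,y):=(\Phi/\Lambda)(e^y\zeta)$. Step 1 then reads
$$
\tilde f(\zeta_0,y)=\sum_{n\ge0}\tilde{\mathbb E}\bigl[\tilde g(\zeta_n,y+S_n)\bigm|(\zeta_i,X_i)_{i\le0}\bigr],\qquad\tilde{\mathbb E}\int_{\mathbb R}\tilde g(\zeta_0,y)\,dy=\frac R{[\Lambda]} .
$$
By stationarity, $\Lambda\le\|\cdot\|^\kappa$ and (4.2),
$$
\tilde{\mathbb E}e^{(\kappa-1)S_{-n}}=\tilde{\mathbb E}e^{-(\kappa-1)S_n}\le\pi(1/\Lambda)(1-p/2)^n .
$$
Hence $S_{-n}\to-\infty$ almost surely.

Put $M_n:=\max_{i\le n}S_i$ and $\ell_n:=M_n-M_{n-1}$. The sequence $(\ell_n)$ is stationary and not identically zero, and $0\le\ell_n\le(X_n)_+$. If $\ell_n>0$ then $S_n=M_n$. Shifting the $n$th term of the series by $-n$, we find
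$$
\begin{aligned}
\tilde{\mathbb E}\int_0^{\ell_0}\tilde f(\zeta_0,y+x)\,dx&=\sum_{n\ge0}\tilde{\mathbb E}\int_{-M_{-n}}^{-M_{-n-1}}\tilde g(\zeta_0,y+x)\,dx\\
&=\tilde{\mathbb E}\int_{y-M_0}^\infty\tilde g(\zeta_0,x)\,dx\ \uparrow\ \frac R{[\Lambda]}\qquad(y\downarrow-\infty).
\end{aligned} \tag{4.5}
$$

*Step 3: compactness.* Choose $\delta>0$ such that the event $\{\ell_0>\delta,\ b(\zeta_0)>\delta\}$ has positive probability. On this event, (4.4) and $\Lambda(\zeta_0)\le1$ give
$$
\tilde f(\zeta_0,y+x)\ge e^{-\kappa(y+\delta)}F(\delta e^y),\qquad0\le x\le\delta .
$$
Then (4.5) implies $F(r)\le Cr^\kappa$ for all $r>0$. By (4.4), the rescaled functionals $f_r(\xi):=r^{-\kappa}f(r\xi)$ satisfy
$$
0\le f_r(\xi)\le C\|\xi\|^\kappa . \tag{4.6}
$$
Let $\xi,\zeta\in L^1_+$, and suppose that $d:=|\xi-\zeta|$ has $0<\|d\|\le1$. By monotonicity and convexity,
$$
f_r(\zeta)\le f_r(\xi+d)\le f_r(\xi)+\|d\|\,f_r\bigl(\xi+d/\|d\|\bigr).
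$$
The $f_r$ are therefore locally Lipschitz on the separable space $L^1_+$, uniformly in $r$. Every sequence $r\to0$ has a subsequence along which $f_r$ converges pointwise on $L^1_+$ to a continuous, translation invariant $f_*$.

*Step 4: a Jensen defect vanishes in the limit.* Let $H(x,y):=xy/(x+y)$ and
$$
J_\Phi:=H(\mathcal P\Phi,\Lambda)-\mathcal PH(\Phi,\Lambda).
$$
Apply Jensen's inequality to the strictly concave function $x/(1+x)$, under the reweighted law of Step 2. This shows that $J_\Phi\ge0$, and that $J_\Phi(\xi)=0$ only if $(\Phi/\Lambda)(K^*\xi)$ is almost surely constant.

The partial sums $f^{(n)}:=\sum_{i<n}\mathcal P^ig$ are $\mathfrak m$-integrable and satisfy $\mathcal Pf^{(n)}\le f^{(n)}+\mathcal P^ng$. As $H$ is increasing and $1$-Lipschitz in $x$,
$$
J_{f^{(n)}}\le H(f^{(n)},\Lambda)-\mathcal PH(f^{(n)},\Lambda)+\mathcal P^ng .
$$
The invariance of $\mathfrak m$ gives $\mathfrak m(J_{f^{(n)}})\le R$, and Fatou's lemma gives $\mathfrak m(J_f)\le R$. By scaling, for every $A>0$,
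$$
\mathfrak m\bigl(J_{f_r}\mathbf 1_{\{\|\cdot\|\le A\}}\bigr)=\mathfrak m\bigl(J_f\mathbf 1_{\{\|\cdot\|\le rA\}}\bigr)\to0\qquad(r\to0).
$$
By (4.6) and (4.2), $J_{f_r}\to J_{f_*}$ pointwise along the subsequence. Hence $\mathfrak m(J_{f_*})=0$.

*Step 5: the limit is a multiple of $\Lambda$.* For $m>0$, the law of $t\mapsto e^{B(t)-mt}$ has full support in $L^1_+(0,\infty)$. Indeed, any target can be approximated by a positive continuous function on some $[0,T]$ that equals $1$ at $0$ and is arbitrarily small at $T$. The path stays uniformly close to this function with positive probability. Its integral over $(T,\infty)$ is its value at $T$ times an independent finite variable.

It follows that $\omega$ has full support in $L^1_+(\mathbb R)$, and that $K^*\delta_0$ has full support in $L^1_+(-\infty,0)$.

Put $\varphi:=f_*/\Lambda$, which is continuous on $L^1_+\setminus\{0\}$. By Step 4, $\varphi(K^*\xi)$ is almost surely constant for a dense set of $\xi$. Since $\mathbb E\|K^*\xi-K^*\zeta\|_{L^1}\le\|\xi-\zeta\|_{L^1}$, the same holds for every $\xi\ne0$ in $L^1_+$.

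For $\xi=n\mathbf 1_{[0,1/n]}$ we have $K^*\xi\to K^*\delta_0$ in $L^1$ almost surely. Thus $\varphi(K^*\delta_0)$ is almost surely equal to a constant $c$. Then $f_*=c\Lambda$ on $L^1_+(-\infty,0)$. By translation invariance and density, $f_*=c\Lambda$ on all of $L^1_+$.

*Step 6: conclusion.* By (4.6), $\tilde f(\zeta,y)\le C/\Lambda(\zeta)$. By (4.2),
$$
\tilde{\mathbb E}\frac{\ell_0}{\Lambda(\zeta_0)}\le\tilde{\mathbb E}\frac{(X_1)_+}{\Lambda(\zeta_1)}=\int\frac{\mathbb E\bigl[\|K^*\zeta\|^\kappa\log_+\|K^*\zeta\|\bigr]}{\Lambda(\zeta)}\,\pi(d\zeta)<\infty .
$$
Dominated convergence in (4.5), with $y=\log r$, gives $c\,\tilde{\mathbb E}\ell_0=R/[\Lambda]$. So $c$ is positive and independent of the subsequence, and $f_r\to c\Lambda$ on $L^1_+$ as $r\to0$.

By (4.3) and dominated convergence,
$$
r^{-\kappa}F(r)=r^{-\kappa}g(r\delta_0)+\mathbb Ef_r(K^*\delta_0)\to c .
$$
This says that $\int_x^\infty\mathbb P(z_0>y)\,dy\sim cx^{1-\kappa}$. The monotone density theorem [2] allows one to differentiate such a relation when the integrand is monotone. It gives the claim with $C_*=(\kappa-1)c$. ∎

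**Remark 4.2.** Since $\kappa<3$, at every $p<1$ the tail is heavier than the one that kinetic theory predicts for uncontrolled traffic. The arrangement of the driver-assist vehicles also matters. Suppose that they are placed deterministically, with asymptotic frequency $p>0$. We have $G_1(2)=4/3$ and $G_2(2)=4/15$. Lemma 3.2 then shows that $z_0=\sum_n\Theta_nY_{n+1}$ has finite variance if $p>\log(4/3)/\log5\approx0.179$, and infinite variance if $p$ is smaller.

### 4.2 Speed dispersion and the critical penetration rate

We return to the nonlinear platoon (2.1). We write $A\lesssim B$ if $A\le CB$ for all large $a$, and $A\asymp B$ if $A\lesssim B\lesssim A$.

**Theorem 4.3.** *Fix $p\in(0,1)$ and let $\kappa$ be given by (4.1). As $a\to\infty$, the equilibrium of (2.1) satisfies*
$$
\operatorname{Var}(v_0)\asymp\frac1a-\mathbb Ev_0\asymp\begin{cases}a^{-\kappa}&\text{if }p<5/16,\\ a^{-2}\log a&\text{if }p=5/16,\\ a^{-2}&\text{if }p>5/16.\end{cases}
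$$
*If $p<5/16$, then moreover $\mathbb P(av_0>x)\sim C_*x^{-\kappa}$ whenever $x\to\infty$ and $x/a\to0$.*

*Proof.* Put $\Psi(a):=a\,\mathbb ED(z_0)$. By Theorem 4.1, $\Psi(a)$ has order $a^{2-\kappa}$, $\log a$ and $1$ in the three cases. For the first claim it is enough to prove that
$$
\Psi(a)\lesssim\operatorname{Var}(u_0)\le\mathbb Eu_0^2\lesssim a(1-\bar u)\lesssim\Psi(a). \tag{4.7}
$$
Since $\bar u\le1=\mathbb Ez_0$, Lemma 2.3 gives
$$
1-\bar u\le\mathbb E|z_0-u_0|\le2\,\mathbb E(z_0-u_0)_+\lesssim\Psi(a)/a . \tag{4.8}
$$
This is the last inequality in (4.7).

Next, for $t\in[0,1]$ we have $s_1(t)\ge\mathcal E_1(0,t)s_1(0)$. By the concavity of $U$, it follows that $u_1(t)\ge\min\{1,\mathcal E_1(0,t)\}\,u_1(0)$. Therefore
$$
s_0(1)\ge\int_0^1\mathcal E_0(t,1)u_1(t)\,dt\ge Z\,u_1(0).
$$
Bounding $\lambda_0$ and $\lambda_1$ by $2$, we may take $Z\in(0,1]$ to be a fixed function of the increments of $W_0$ and $W_1$ on $[0,1]$. Then $D(s_0(1))\ge Z^2u_1(0)^2/(2a)$. The variables $\Theta_0$, $Z$ and $u_1(0)$ are independent, so (2.5) gives $\mathbb Eu_0^2\lesssim a(1-\bar u)$.

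It remains to bound the variance from below. By Theorem 4.1, (4.8) and Markov's inequality, for $x\ge1$,
$$
\mathbb P(u_0>x)\ge\mathbb P(z_0>2x)-\mathbb P(z_0-u_0>x)\ge cx^{-\kappa}-\frac{C\Psi(a)}{ax}.
$$
If $\kappa<2$, we take $x=\delta a$ with $\delta$ small and fixed, and obtain $\mathbb Eu_0^2\gtrsim a^{2-\kappa}$. If $\kappa=2$, the right-hand side is at least $cx^{-2}/2$ for $1\le x\le\sqrt a$ and large $a$, so $\mathbb Eu_0^2\gtrsim\log a$. In both cases $\bar u^2\le1$ is negligible. If $\kappa>2$, then (4.8) and Fatou's lemma give $\liminf\operatorname{Var}(u_0)\ge\operatorname{Var}(z_0)>0$.

Finally, let $\kappa<2$ and $\delta>0$. By (4.8),
$$
\mathbb P(|u_0-z_0|>\delta x)\lesssim\delta^{-1}x^{-\kappa}(x/a)^{\kappa-1}=o(x^{-\kappa}).
$$
The last claim now follows from Theorem 4.1 on letting $\delta\to0$. ∎

## 5 The fundamental diagram

We now let $p$ vary with $a$. The proof below makes the following picture precise. Free space is created by the driver-assist vehicles and is passed backwards along the platoon, a fraction $p/2$ of it being absorbed on average at each step. By (3.2), after $n$ steps it is carried by rare gaps of size about $e^{\gamma_0n}$. It stops contributing to the mean speed once these gaps reach the size $a$, which takes about $\log a/\gamma_0$ steps.

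**Theorem 5.1.** *The equilibrium of (2.1) satisfies*
$$
\lim_{a\to\infty}\ \sup_{0<p\le1}\ \Bigl|\,a\,\mathbb Ev_0-\bigl(1-a^{-\frac p{2\gamma-1}}\bigr)\Bigr|=0 .
$$

*Proof.* Recall that $a\mathbb Ev_0=\bar u$. Fix $\varepsilon\in(0,1)$. Constants and $o(1)$ terms may depend on $\varepsilon$, but are uniform in $p$.

*Step 1: lower bound.* Let $N=N_-:=\lfloor(1-\varepsilon)\log a/\gamma_0\rfloor$. By (3.2) we can fix $k\in(1,2)$ such that
$$
(1-\varepsilon)\log G_1(k)<(k-1)\gamma_0 .
$$
The kernel of $K$ decreases with $\lambda$. Hence $z_0^N\le\sum_{n=1}^NY_n$, where the $Y_n$ are built with all parameters equal to $1$. Lemma 3.2 and the bound $D(x)\le a^{1-k}x^k$ give
$$
N\,\mathbb ED(z_0^N)\le CN^{k+1}a^{1-k}G_1(k)^N=o(1).
$$
By Lemma 2.3,
$$
\bar u\ge\mathbb Ez_0^N-\mathbb E(z_0^N-u_0)_+\ge1-(1-p/2)^{N_-}-o(1). \tag{5.1}
$$

*Step 2: saturated gaps are rare.* Let now $N=N_+:=\lceil(1+\varepsilon)\log a/\gamma_0\rceil$. By (3.2) we can fix first $k\in(0,1)$ and then $\delta\in(0,1/3)$ so that $\vartheta:=G_{1-3\delta}(k)$ satisfies
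$$
(1+\varepsilon)\log\vartheta<-(1-k)\gamma_0 .
$$
Then $\vartheta<1$ and $a^{1-k}\vartheta^N=o(1)$.

For $m\in\mathbb Z$, let $I_{j,m}$ be the indicator of the event $\{\max_{[m-1,m]}s_j\ge\delta a\}$. We claim that
$$
\mathbb EI_{j,m}\le Cp/a . \tag{5.2}
$$
For $s>\delta a/2$, both $D(s)$ and $ae^{-4a/s}$ are at least a constant times $a$. So (2.5) gives $\mathbb P(s_j(m)>\delta a/2)\le Cp/a$. On $\{I_{j,m}=1\}$, let $\sigma$ be the first time in $[m-1,m]$ at which $s_j\ge\delta a$. Then
$$
s_j(m)\ge\delta a\,e^{W_j(m)-W_j(\sigma)-5(m-\sigma)/2}.
$$
By the strong Markov property, this exceeds $\delta a/2$ with conditional probability bounded below by an absolute constant. This proves (5.2).

*Step 3: a linear bound on the influence of distant vehicles.* For $j\le N$ put $\Delta_j:=s_j-s_j^N$ and $w_j:=u_j-u_j^N$. Then $0\le w_j\le\min\{\Delta_j,a\}$ and $w_N=u_N$. Let $\hat{\mathcal E}_j$ and $\hat K_j$ be built from $W_j$ and $\lambda=1-2\delta$, and put
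$$
h_{j,m}(t):=\mathbf 1_{(m-1,m]}(t)+\hat{\mathcal E}_j(m,t)\mathbf 1_{(m,\infty)}(t).
$$
We claim that, for $j<N$,
$$
w_j\le\hat K_jw_{j+1}+a\sum_{m\in\mathbb Z}I_{j,m}h_{j,m}. \tag{5.3}
$$
When $s_j<\delta a$, the coefficient in (2.3) satisfies $c_j\ge(1+\delta)^{-2}\ge1-2\delta$. If this holds throughout $[t_0,t]$, then (2.2) gives
$$
w_j(t)\le\Delta_j(t)\le a\,\hat{\mathcal E}_j(t_0,t)+\hat K_jw_{j+1}(t). \tag{5.4}
$$
Given $t$, let $m$ be the largest integer with $m-1<t$ and $I_{j,m}=1$. There are three cases.

* If $t\le m$, then (5.3) follows from $w_j\le a$.
* If $t>m$, then $s_j<\delta a$ on $[m,t]$, and we use (5.4) with $t_0=m$.
* If there is no such $m$, we let $t_0\to-\infty$ in (5.4).

This proves (5.3).

*Step 4: fractional moments.* Put $\Pi_j:=\hat K_0\cdots\hat K_{j-1}$, with $\Pi_0$ the identity. For $m\ge1$ the function $h_{j,m}$ vanishes on $(-\infty,0]$. Iterating (5.3) and using the subadditivity of $x\mapsto x^k$, we get
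$$
w_0(0)^k\le(\Pi_Nu_N)(0)^k+a^k\sum_{j<N}\sum_{m\le0}I_{j,m}\,(\Pi_jh_{j,m})(0)^k .
$$
Let $\check Y_j$ be the response $Y_j(0)$ built with all parameters equal to $1-3\delta$. By Lemma 3.2, $\mathbb E\check Y_j^k\le C\vartheta^j$. Directly from the definitions,
$$
(\Pi_j1)(0)\le(\Pi_je^{-\delta\,\cdot})(0)=\check Y_j .
$$

The process $u_N$ is independent of $\Pi_N$ and has mean at most $1$. Conditionally on $\Pi_N$, Jensen's inequality gives $\mathbb E(\Pi_Nu_N)(0)^k\le C\vartheta^N$.

The objects $\Pi_j$, $I_{j,m}$ and $h_{j,m}$ are mutually independent. Indeed, the first depends on $W_0,\dots,W_{j-1}$. The second depends on the types and on the increments of $(W_i)_{i\ge j}$ before time $m$. The third depends on the increments of $W_j$ after time $m$.

Moreover $\mathbb Eh_{j,m}(t)\le e^{-\delta(t-m)}$ for all $t$, because $\delta<1/3$. Jensen's inequality and (5.2) then give
$$
\mathbb E\bigl[I_{j,m}(\Pi_jh_{j,m})(0)^k\bigr]\le\frac{Cp}a\,e^{k\delta m}\vartheta^j .
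$$
Summing over $j$ and $m$, and using $w_0\le a^{1-k}w_0^k$, we obtain
$$
\mathbb Ew_0\le Ca^{1-k}\vartheta^N+Cp=o(1)+Cp .
$$
Since $\bar u=\mathbb Eu_0^N+\mathbb Ew_0$, Lemma 2.2 yields
$$
\bar u\le1-(1-p/2)^{N_+}+Cp+o(1). \tag{5.5}
$$

*Step 5: conclusion.* It suffices to consider sequences along which $a\to\infty$ and $p\log a\to x\in[0,\infty]$. If $x=\infty$, then (5.1) and $\bar u\le1$ give $\bar u\to1$, as required. If $x<\infty$, then $p\to0$ and
$$
(1-p/2)^{N_\pm}\to e^{-(1\pm\varepsilon)x/(2\gamma_0)} .
$$
As $\varepsilon$ is arbitrary, (5.1) and (5.5) give $\bar u\to1-e^{-x/(2\gamma_0)}$. Since $2\gamma_0=2\gamma-1$, the theorem follows. ∎

Restoring $s_d$, the flux $q=\rho\,\mathbb Ev_0$ is
$$
q(\rho)=\frac{\rho s_d(\rho)}a\left[1-\Bigl(\frac{s_d(\rho)}a\Bigr)^{\frac p{2\gamma-1}}+o(1)\right]\qquad\text{as }\frac a{s_d(\rho)}\to\infty .
$$
Together with (1.1), this proves (1.2). The penetration rate needed to obtain a fraction $y\in(0,1)$ of the kinetic flux is therefore asymptotic to
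$$
\frac{(2\gamma-1)\log\frac1{1-y}}{\log(a/s_d)} .
$$

**Remark 5.2.** Theorems 4.3 and 5.1 match. By (4.1) and (3.2), $\kappa(p)-1\sim p/(2\gamma-1)$ as $p\to0$, and Theorem 4.3 gives a relative flux deficit of order $a^{1-\kappa}$ for each fixed $p<5/16$. The dependence on $p$ is also not confined to large $a$. For any fixed $a$, (2.5) shows that $s_0\to0$ in probability as $p\to0$, so the flux tends to zero.

## 6 Conclusions

We have assessed the effect of driver-assist vehicles directly on the FTL platoon (2.1), in the regime $a\gg s_d$. Keeping the actual leader and type of each vehicle changes both conclusions of the kinetic description. The flux depends on the penetration rate at leading order unless $p\gg1/\log(a/s_d)$, according to the law (1.2). The speed variance has the kinetic order only above the critical rate $5/16$, which is well above the benchmark range of $5\%$ to $10\%$.

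These are statements about one model. The noise acts independently on each headway and has the strength fixed in [22], on which the constants $2\gamma-1$ and $5/16$ depend. The density is frozen and is not tied to the headways. Theorem 5.1 carries no rate of convergence, so it does not assert numerical accuracy at moderate $a$.

We have not treated the time-discrete interaction rule, controls that include speed alignment, or densities that vary in space and time. For the last of these, Theorem 5.1 identifies the equilibrium flux that a first order macroscopic model of the platoon should use in this regime.
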